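# Adjoining Conditionals to Finite Semirings: EXPSPACE-Completeness and Doubly Exponential Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lauritzen-Spiegelhalter architecture for local computation splits a valuation into a marginal and a conditional, and the conditional may lie outside the valuation algebra. Kohlas and Wilson showed that this is possible for valuations with values in a separative semiring. We study how far such a criterion can be improved. Say that a commutative semiring with zero and unit *admits conditionals* if they exist in some commutative semigroup containing the induced valuation algebra. We prove that this property is EXPSPACE-complete for finite semirings given by their tables. Hardness holds already for totally ordered c-semirings, that is, for t-norms on finite chains. It follows unconditionally that no criterion testable in polynomial space, and no sentence of first- or second-order logic, characterizes the finite semirings which admit conditionals. We also show that when a finite semiring admits conditionals, doubly exponentially many new values suffice, and that for some finite t-norms doubly exponentially many are necessary.

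## 1 Introduction

Inference in probabilistic networks, constraint systems and many related formalisms can be organized as message passing in a join tree. The basic scheme uses only combination and projection (Shenoy & Shafer, 1990). The architecture of (Lauritzen & Spiegelhalter, 1988), or LS-architecture, also divides each node by its outgoing message, and so turns the node contents into conditionals. Conditionals are also the factors from which Bayesian networks are built. To use them outside probability theory, one embeds the valuations into a larger commutative semigroup in which the required quotients exist (Lauritzen & Jensen, 1997; Kohlas, 2003).

Section 5 of (Kohlas & Wilson, 2008) asks which semirings induce valuation algebras with such a division. It treats regular positive semirings and cancellative semirings, and then *separative* semirings, which include both. Separativity is sufficient but not necessary. We shall see that among finite semirings with zero and unit it accepts only the distributive lattices. It is natural to look for a weaker axiom which is exact.

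In this paper we show that there is no such axiom. For finite commutative semirings with zero and unit, given by their tables, we prove the following.

1. It is EXPSPACE-complete to decide whether conditionals exist in some commutative semigroup extending the induced valuation algebra. Hardness holds for totally ordered c-semirings, and it persists if the extension must itself be induced by a c-semiring (Theorem 4).
2. Every criterion that can be tested in polynomial space gives the wrong answer on infinitely many of these totally ordered semirings (Corollary 1).
3. If a semiring with $n$ elements admits conditionals, then a semigroup of $2^{2^{n^{O(1)}}}$ values suffices. This is optimal up to the degree of the polynomial (Theorems 5 and 6).

Later work on conditionals in valuation algebras continues to assume separativity (Kohlas, 2016). Other conditions ask for quotients inside the given structure. Examples are fairness (Cooper & Schiex, 2004), invertibility (Bistarelli & Gadducci, 2006) and the criterion of (Vaccarino, 2026, Proposition 7.6). We know of no earlier complexity bound for the problem in which quotients may be adjoined to a semiring.

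In semigroup theory, adjoining quotients for prescribed pairs is called *potential divisibility*. The commutative case is considered in (Šutov, 1964), and for finite non-commutative semigroups the problem is undecidable (Kublanovsky & Sapir, 1998). The link between embedding problems and word problems is due to (Evans, 1953). The idea of writing a presentation into the table of a nilpotent semigroup comes from this tradition, see also (Hall et al., 1997). Our source of hardness is (Mayr & Meyer, 1982). The new difficulty is that the pairs cannot be prescribed. The addition of the semiring dictates them, and in a totally ordered semiring one of *any* two elements must divide the other. A reduction has to keep all these quotients from disturbing the encoded computation.

Section 2 introduces division extensions of semirings and gives examples. Section 3 relates them to conditionals and to local computation. In Section 4 we bring presentations of commutative monoids into a form in which the left-hand sides make a chain. Section 5 turns such a presentation into a totally ordered semiring. The bounds are derived in Section 6.

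## 2 Semirings and Division Extensions

All semirings $\langle A,+,\times\rangle$ are commutative and have a zero $0$ and a unit $1$. We often omit the sign $\times$. Write $a\preceq b$ if $a+c=b$ for some $c\in A$. Both operations are monotone for this preorder.

A *c-semiring* satisfies $a+1=1$ for all $a$ (Bistarelli et al., 1997). Then $\preceq$ is a partial order and $+$ is the supremum. If the order is total, we speak of a *t-norm semiring*, since $+$ is then the maximum and $\times$ is a t-norm on the chain $A$. A t-norm semiring is *conditionally cancellative* if $ac=bc\ne0$ implies $a=b$.

**Definition 1** *Division Extension.* A division extension of $A$ is a commutative semigroup $G$ which contains $\langle A,\times\rangle$ as a subsemigroup, such that for all $a\preceq b$ in $A$ there is a $q\in G$ with $bq=a$.

We do not ask for inverses, for unique quotients, or for an addition on $G$.

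**Lemma 1** *If $G$ is a division extension of $A$, then there is one, no larger than $G$, in which $1$ is a unit and $0$ is absorbing.*

*Proof.* First replace $G$ by $1\times G$. This subsemigroup contains $A$, and with a quotient $q$ it contains the quotient $1\times q$. The ideal $0\times G$ meets $A$ only in $0$, because $a=0\times g$ implies $a=0\times a=0$. Collapse this ideal to a single element. ∎

From now on division extensions are assumed to have these two properties.

In (Kohlas & Wilson, 2008) a semiring is called *separative* if $\langle A,\times\rangle$ is embedded in a commutative union of groups in such a way that $a\,b\,b^{-1}=a$ whenever $a\preceq b$. This is a restatement of their condition (5.2). The union of groups is then a division extension, with $q=ab^{-1}$. In a separative semiring, $a^2=ab=b^2$ implies $a=b$.

**Proposition 1** *A finite semiring with a division extension is a c-semiring. A finite separative semiring is a distributive lattice.*

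*Proof.* Since $1\preceq1+b$, every element $1+b$ is invertible in the extension. By finiteness some non-empty sum $m=1+\dots+1$ satisfies $m+m=m$. Cancelling $m$ gives $1+1=1$, so $\preceq$ is a partial order. An element $u=1+b$ is invertible and has finitely many powers, so $u^k=1$ for some $k\ge1$. Then $1\preceq u\preceq u^k=1$, and $u=1$.

Now let $A$ also be separative. The powers of an element $a$ decrease, so there is a least $k\ge1$ with $a^k=a^{k+1}$. If $k\ge2$, then $x=a^{k-1}$ and $y=a^k$ satisfy $x^2=xy=y^2$. Hence $x=y$, contrary to the choice of $k$. So $\times$ is idempotent, and $A$ is a distributive lattice by Theorem 1 of (Kohlas & Wilson, 2008). ∎

In the following examples $\langle i\rangle$ stands for a cost $i$. Addition selects the smaller cost, $\langle0\rangle$ is the unit and $\infty$ is the zero.

**Example 1** *Bounded Costs.* Take $\langle0\rangle,\dots,\langle n\rangle,\infty$ with $n\ge1$. Let $\langle i\rangle\langle j\rangle$ be $\langle i+j\rangle$ if $i+j\le n$, and $\infty$ otherwise. This is a finite Łukasiewicz t-norm. It is not separative, but it is its own division extension.

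**Example 2** *Drastic Product.* In Example 1 with bound $2n$, keep only $\langle0\rangle,\langle n+1\rangle,\dots,\langle2n\rangle,\infty$. The product of any two elements other than the unit is $\infty$. For $n\ge2$ some quotients are missing, but the larger semiring supplies them.

**Example 3** *A t-Norm Without Division.* Take the ten elements $\langle0\rangle,\langle3\rangle,\langle4\rangle,\dots,\langle10\rangle,\infty$. For $i,j\ge3$, let $\langle i\rangle\langle j\rangle=\langle i+j\rangle$ if $i+j\le9$ or $i=j=5$, and let the product be $\infty$ otherwise.

A product of three elements other than the unit is $\langle9\rangle$ if all three are $\langle3\rangle$, and $\infty$ otherwise, whatever the bracketing. The product is monotone, and we obtain a conditionally cancellative t-norm semiring.

Suppose that $\langle3\rangle p=\langle4\rangle$, $\langle4\rangle q=\langle5\rangle$ and $\langle5\rangle r=\langle6\rangle$ in an extension. From $\langle8\rangle=\langle3\rangle\langle5\rangle=\langle4\rangle\langle4\rangle$ we get $\langle8\rangle p=\langle8\rangle q=\langle8\rangle r=\langle9\rangle$. Therefore
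$$\langle10\rangle=\langle5\rangle\langle5\rangle=\langle8\rangle qq=\langle8\rangle pr=\langle4\rangle\langle6\rangle=\infty ,$$
and no division extension exists. The obstruction is of the kind found in (Malcev, 1937) for embeddings into groups.

## 3 Conditionals in the Induced Valuation Algebra

### 3.1 Conditionals

Consider variables with finite non-empty frames, at least one of which has two or more elements. For a finite set $s$ of variables let $\Omega_s$ be the product of their frames. A *valuation* with domain $s$ is a mapping $\phi:\Omega_s\to A$. Combination $\otimes$ is pointwise multiplication on the union of the domains. For $t\subseteq s$, the projection $\phi^{\downarrow t}$ sums out the variables of $s-t$. These valuations form the valuation algebra $\Phi$ induced by $A$.

We say that $A$ *admits conditionals* if $\langle\Phi,\otimes\rangle$ is a subsemigroup of a commutative semigroup which contains, for each $\phi\in\Phi$ and each subset $t$ of its domain, an element $\phi_{|t}$ with
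$$\phi=\phi^{\downarrow t}\otimes\phi_{|t}. \tag{3.1}$$

**Proposition 2** *A semiring admits conditionals if, and only if, it has a division extension.*

*Proof.* Let $G$ be a division extension. The $G$-valued mappings on the sets $\Omega_s$ form a commutative semigroup containing $\Phi$. Since $\phi(\mathbf x)\preceq\phi^{\downarrow t}(\mathbf x^{\downarrow t})$, equation (3.1) can be solved pointwise.

Conversely, fix a variable with two distinct values $x_1,x_2$. Let $\iota(a)$ be the valuation on this variable which is $a$ at $x_1$ and $0$ elsewhere. Then $\iota$ embeds $\langle A,\times\rangle$ into $\langle\Phi,\otimes\rangle$. Given $b=a+c$, let $\phi$ be $a$ at $x_1$, $c$ at $x_2$ and $0$ elsewhere. Take $t=\emptyset$ in (3.1) and combine both sides with $\iota(1)$. This gives $\iota(a)=\iota(b)\otimes\phi_{|\emptyset}$. ∎

### 3.2 Local Computation With Conditionals

Take a rooted join tree whose factors have been extended by neutral elements to the domains of their nodes. Let $\chi$ be the content of a non-root node after it has absorbed the messages from its subtree, and let $\mu=\chi^{\downarrow t}$ be its message towards the root. Let $\nu$ be the Shenoy-Shafer message in the opposite direction. The marginal on the separator is then $\mu\otimes\nu$, and the marginal on the node is $\chi\otimes\nu$.

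The LS-architecture replaces $\chi$ by an element $\kappa$ of a commutative semigroup extending $\Phi$, and later combines $\kappa$ with $\mu\otimes\nu$. If $\kappa=\chi_{|t}$, the result is $\chi\otimes\nu$, as required. Conversely, in a tree with two nodes and a neutral root, correctness says precisely that $\kappa\otimes\mu=\chi$. So the architecture, in this form, is available exactly when $A$ admits conditionals. The semigroup is also what allows conditionals to be multiplied with one another, as in a Bayesian network.

Our lower bounds concern this form of division. They do not apply to schemes which keep $\chi$ and postpone the division, such as HUGIN (Jensen et al., 1990). Indeed, HUGIN needs no extension over a conditionally cancellative t-norm semiring. To see this, let $\nu'$ be any valuation on $t$ with $\mu\otimes\nu'=\mu\otimes\nu$. Where this product is non-zero, $\nu'$ agrees with $\nu$. Where it is zero, so are $\chi\otimes\nu'$ and $\chi\otimes\nu$. Hence $\chi\otimes\nu'=\chi\otimes\nu$. All the hard instances constructed below are of this kind.

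## 4 Chain Presentations

### 4.1 Presentations of Commutative Monoids

Let $X$ be a finite set of generators, identified with the unit vectors of $\mathbb N^X$. Vectors are ordered componentwise. A *presentation* is a finite list of pairs $(\alpha_i,\beta_i)$ of vectors. A *step* replaces $y+\alpha_i$ by $y+\beta_i$, or conversely, where $y\in\mathbb N^X$. We write $y\equiv y'$ if a sequence of steps leads from $y$ to $y'$. We say that $y$ *covers* $z$ if $y\equiv y'$ for some $y'\ge z$.

The size of an instance is the number of generators and pairs plus the sum of all entries. This unary measure loses nothing, since large entries can be expressed with auxiliary generators and pairs $(x_{i+1},2x_i)$. We use the following published results.

**Theorem 1** (Mayr & Meyer, 1982; Koppenhagen & Mayr, 2000)

1. *Given a presentation and vectors $y,y'$, it is decidable in exponential space whether $y\equiv y'$.*
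2. *Given a presentation and vectors $\xi,\zeta$, it is EXPSPACE-hard to decide whether $\xi$ covers $\zeta$.*
3. *For each $k\ge1$ there are a presentation, a vector $\xi$ and a generator $x$, of total size $O(k)$, such that $\xi$ covers $2^{2^k}x$ but does not cover $\xi+x$.*
4. *For a presentation and a vector $y$ of total size $k$, let $P_y=\{p\in\mathbb N^X:y+p\equiv y\}$. There is a number $E\le2^{2^{k^{O(1)}}}$ with two properties. The monoid $P_y$ is generated by vectors with entries at most $E$. Every vector congruent to $y$ has the form $\beta+p$, where $p\in P_y$, $\beta\equiv y$, and $\beta$ has entries at most $E$.*

Parts 1 and 3 are from the first paper. In its notation, $SC_1$ is congruent to $FC_1B_1^{2^{2^k}}$, and these are the only words of their class containing $S$ or $F$. Parts 2 and 4 are from the second paper, which derives part 2 from the first.

### 4.2 Reduction to a Chain

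**Definition 2** *Chain Presentation.* A chain presentation consists of a finite set $X$, a generator $e\in X$, and vectors $u_0,\dots,u_n,v_0,\dots,v_n,z\in\mathbb N^X$ such that

1. $0=v_0=u_0\le u_1\le\dots\le u_n$;
2. $u_i(e)=v_i(e)=i$ for all $i$;
3. $z\neq0$ and $z(e)=0$.

Let $\approx$ be the congruence generated by the pairs $(u_i,v_i)$. The chain presentation is *consistent* if $u_n$ does not cover $z$ with respect to $\approx$.

Congruent vectors have the same entry at $e$. Note that the starting vector $u_n$ already contains every left-hand side. A simulation must prevent this material from being spent where it should not be. We achieve this by giving each simulated pair private generators, and by scaling so that the remaining surplus disappears on rounding.

**Theorem 2** *From a presentation and vectors $\xi$ and $\zeta\ne0$ one can compute in polynomial time a chain presentation which is consistent if, and only if, $\xi$ does not cover $\zeta$.*

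*Proof.* Replace each given pair $(\alpha,\beta)$ by $(\alpha,g)$ and $(g,\beta)$, with a new generator $g$. This does not change the presented monoid. So we may assume generators $X_0$ and pairs $(\alpha_i,\beta_i)$, $i=1,\dots,m$, such that $\alpha_i$ and $\beta_i$ have disjoint supports.

Let $X$ consist of $e$ and of disjoint copies of $X_0$ numbered $0,\dots,m$. For a vector $y$ over $X_0$, let $y^{(i)}$ be the same vector in copy $i$. Put $N=m+1$. Form the following list of pairs $(\lambda_k,\rho_k)$, $k=1,\dots,n$:

- first the $m$ pairs $(N\alpha_i^{(i)},N\beta_i^{(i)})$;
- then the *transfer* pairs $(x^{(0)},x^{(i)})$, for $x\in X_0$ and $1\le i\le m$;
- finally the pair $(N\xi^{(0)},N\xi^{(0)})$.

With $u_0=v_0=0$, define
$$u_k=u_{k-1}+e+\lambda_k,\qquad v_k=u_{k-1}+e+\rho_k,$$
$$T=\lambda_1+\dots+\lambda_m,\qquad z=T+N\zeta^{(0)}.$$
This is a chain presentation of polynomial size, and
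$$u_n=B+N\xi^{(0)},\quad\text{where}\quad B=ne+T+m\sum_{x\in X_0}x^{(0)} .$$

Suppose first that $\xi$ covers $\zeta$. For every $k$ we have $B\ge u_{k-1}+e$, and so $B+\lambda_k\approx B+\rho_k$. Using transfer pairs before and after the $i$-th pair gives
$$B+N\alpha_i^{(0)}\approx B+N\alpha_i^{(i)}\approx B+N\beta_i^{(i)}\approx B+N\beta_i^{(0)} .$$
It follows that, for any $y\in\mathbb N^{X_0}$,
$$\xi\equiv y\quad\text{implies}\quad u_n\approx B+Ny^{(0)}. \tag{4.1}$$
Taking $y\ge\zeta$ shows that $u_n$ covers $z$.

For the converse, call $y\in\mathbb N^X$ *normal* if $y\ge T$. Let $\pi:\mathbb N^X\to\mathbb N^{X_0}$ add up the $m+1$ copies and ignore $e$. For normal $y$ put
$$\omega(y)=\lfloor\pi(y-T)/N\rfloor ,$$
rounding each entry down. Since $m<N$, we have $\omega(u_n)=\xi$. Every $y\ge z$ is normal and has $\omega(y)\ge\zeta$. It therefore suffices to show that $\omega(y)\equiv\omega(y')$ whenever $y$ and $y'$ are consecutive normal vectors in a sequence of steps.

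Both ends of a step with index $k>m$ are at least $u_{k-1}\ge T$, so they are normal. If such a step occurs between $y$ and $y'$, it is thus the only step between them. In that case $\omega(y)=\omega(y')$, because $\pi(\lambda_k)=\pi(\rho_k)$.

Otherwise all steps between $y$ and $y'$ have index at most $m$. Then, for some integers $c_i$,
$$y'-y=N\sum_{i=1}^m c_i(\beta_i-\alpha_i)^{(i)} .$$
Put $(a_i,b_i)=(c_i\alpha_i,c_i\beta_i)$ if $c_i\ge0$, and $(a_i,b_i)=(|c_i|\beta_i,|c_i|\alpha_i)$ otherwise. In both cases $a_i\equiv b_i$. Consider
$$g=y-T-N\sum_i a_i^{(i)}=y'-T-N\sum_i b_i^{(i)} .$$
The two sums have disjoint supports. So each entry of $g$ is an entry of $y-T$ or of $y'-T$, and $g\ge0$. Hence
$$\omega(y)=\sum_i a_i+\lfloor\pi(g)/N\rfloor\;\equiv\;\sum_i b_i+\lfloor\pi(g)/N\rfloor=\omega(y').$$
This completes the proof. ∎

## 5 Semiring Induced by a Chain Presentation

Fix a chain presentation. We construct a semiring with elements $w_0,\dots,w_n$ such that any division extension has elements $q_x$, $x\in X$, satisfying
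$$w_0q^{u_i}=w_0q^{v_i}=w_i,$$
while $w_0q^z$ is the zero. Here $q^y=\prod_xq_x^{y(x)}$.

The mechanism is that an equation $bq=a$ can be multiplied by any element $c$. So the same quotient also leads from $cb$ to $ca$. We think of $b$ and $a$ as marks on a ruler, and of $c$ as placing the ruler at some site, where it can be compared with other rulers.

In this section $+$ denotes addition of vectors. The unit and the zero of the semiring are written $\varepsilon$ and $\infty$.

### 5.1 The Construction

Let $Y_0=\{u_1,v_1,\dots,u_n,v_n,z\}$. Write each element of $X\cup Y_0$ as a list of unit vectors, concatenate the lists, and let
$$0=r_0<r_1<\dots<r_L$$
be the partial sums. The set $Y=\{r_b-r_a:0\le a<b\le L\}$ contains $X$ and $Y_0$.

**Rulers.** The rulers are indexed by $J=Y\cup\{*\}$. For $y\in Y$, ruler $y$ has the marks $R_y=\{0,y\}$. The long ruler $*$ has the marks $R_*=\{r_0,\dots,r_L\}$. Each $R_j$ is a chain of vectors.

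**Sites.** The sites are the pairs $(a,b)$ with $0\le a<b\le L$, together with a main site $\top$. Certain rulers $j$ are *placed* at a site $\ell$, each with an offset $o(j,\ell)$:

- at $(a,b)$, the long ruler with offset $0$ and the ruler $r_b-r_a$ with offset $r_a$;
- at $\top$, every ruler $y\in Y_0$, with offset $0$.

All offsets belong to $R_*$.

Number the rulers and sites together from $1$ to $D$, with $\top$ last. Give the item with number $i$ the label $\sigma=i+2Di^2$, in the manner of (Erdős & Turán, 1941). The sum of the labels of items $i$ and $i'$ determines $i+i'$ through its residue modulo $2D$, and then it determines $i^2+i'^2$. So *a sum of two labels determines the two items*, up to order. Consequently a non-zero difference of labels determines the ordered pair of items. The label $\sigma(\top)$ is the largest.

**Costs.** Order $\mathbb Z^3$ lexicographically. For $p=(\gamma,y)\in\mathbb Z^3\times\mathbb Z^X$, call $\gamma$ the *cost* of $p$ and $y$ its *vector*. The first entry of $\gamma$ is the *rank* of $p$. The set
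$$K=\{(\gamma,y):\gamma>0\}\cup\{(0,y):y\ge0\}$$
is a monoid under addition, with neutral element $\varepsilon=(0,0)$. Define $p\sqsubseteq p'$ by $p'-p\in K$. This partial order compares costs first, and compares the vectors componentwise when the costs are equal.

The *atoms* are the following elements, one for each mark $r\in R_j$ and one for each placement of a ruler $j$ at a site $\ell$:
$$\operatorname{mark}(j,r)=\big((3,\sigma(j),0),\,r\big),\qquad
\operatorname{place}(j,\ell)=\big((2,-\sigma(j),\sigma(\ell)),\,o(j,\ell)\big).$$
Put $h=(5,0,\sigma(\top))$ and $w_i=(h,u_i)$. The sums of two atoms which have cost exactly $h$ are
$$\operatorname{place}(y,\top)+\operatorname{mark}(y,r)=(h,r),\qquad y\in Y_0,\ r\in\{0,y\}. \tag{5.1}$$

The set $A$ consists of $\varepsilon$, the atoms, all sums of two atoms (possibly equal) with cost less than $h$, the elements $w_0,\dots,w_n$, and an extra element $\infty$. We put $p\sqsubseteq\infty$ for all $p\in A$.

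**Lemma 2** *The order $\sqsubseteq$ is total on $A$.*

*Proof.* We must show that elements of equal cost have comparable vectors. The only element of rank $0$ is $\varepsilon$. In rank $2$ the cost determines the element. In rank $3$ it determines the ruler, whose marks form a chain.

An element of rank $4$ is a sum $\operatorname{place}(j,\ell)+\operatorname{place}(k,\ell')$. Its cost determines the multisets $\{j,k\}$ and $\{\ell,\ell'\}$. A different element of the same cost must therefore be $\operatorname{place}(j,\ell')+\operatorname{place}(k,\ell)$, with $j\ne k$ and $\ell\ne\ell'$. Then $j$ and $k$ are both placed at a site other than $\top$, so one of them is $*$. Since $*$ always has offset $0$, both vectors are offsets, and they lie in the chain $R_*$.

An element of rank $5$ and cost less than $h$ is a sum $\operatorname{place}(j,\ell)+\operatorname{mark}(k,r)$, with cost $(5,\sigma(k)-\sigma(j),\sigma(\ell))$. If $j\neq k$, the cost determines $j$, $k$ and $\ell$, and the vector lies in the chain $o(j,\ell)+R_k$. If $j=k$, then $\ell\ne\top$ and the vector lies in $R_*$.

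Finally, the elements of cost $h$ are the $w_i$, whose vectors form a chain by Definition 2. ∎

The addition of the semiring selects the $\sqsubseteq$-smaller argument. Thus $p'\preceq p$ means $p\sqsubseteq p'$. The multiplication has unit $\varepsilon$, and for $p,p'\ne\varepsilon$ it is
$$p\times p'=\begin{cases}
p+p'&\text{if $p,p'$ are atoms and $p+p'$ has cost less than $h$},\\
w_i&\text{if $p,p'$ are atoms and $p+p'$ is $(h,u_i)$ or $(h,v_i)$},\\
\infty&\text{otherwise.}
\end{cases}$$
Here $0\le i\le n$, and $i$ is determined by the entry at $e$. By Definition 2 the sum $(h,z)$ falls under the third case.

**Lemma 3** *$A$ is a conditionally cancellative t-norm semiring in which any product of three elements other than the unit is the zero. Its tables can be computed in polynomial time.*

*Proof.* Multiplication is commutative and $\infty$ is absorbing. A product of two elements other than $\varepsilon$ is neither $\varepsilon$ nor an atom. So a product of three such elements is $\infty$ under either bracketing, and $\times$ is associative.

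Next we show that
$$p\sqsubset p'\ \text{ and }\ p'\times c\ne\infty\quad\text{imply}\quad p\times c\sqsubset p'\times c. \tag{5.2}$$
This is clear for $c=\varepsilon$. Otherwise $p'$ and $c$ are atoms, and $p'\times c$ has the cost of $p'+c$, which is at most $h$. The element $p$ has rank at most $3$, so it is $\varepsilon$ or an atom. There are three cases.

- If $p'+c$ has cost less than $h$, the two products are $p+c\sqsubset p'+c$.
- If $p'+c$ has cost $h$ and $p$ has smaller cost than $p'$, then $p\times c=p+c$ has cost less than $h$.
- If $p'+c$ has cost $h$ and $p$ has the same cost as $p'$, then $p$ and $p'$ are marks of one ruler. By (5.1), $c=\operatorname{place}(y,\top)$, $p=\operatorname{mark}(y,0)$ and $p'=\operatorname{mark}(y,y)$ for some $y\in Y_0$. The products are $w_0$ and some $w_i$ with $i\ge1$.

So (5.2) holds. It implies that $\times$ is monotone, and hence distributes over the minimum of the total order $\sqsubseteq$. It also gives conditional cancellativity. The unit $\varepsilon$ is $\sqsubseteq$-least, so $A$ is a c-semiring.

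There are $O(L^2)$ atoms and $O(L^4)$ elements, all with polynomially bounded entries. The definition of the tables does not refer to $\approx$, so they can be written down in polynomial time. ∎

### 5.2 Relations Forced in a Division Extension

**Lemma 4** *Every division extension $G$ of $A$ contains elements $q_x$, $x\in X$, such that the mapping $f(y)=w_0q^y$ on $\mathbb N^X$ has the following properties:*

1. *$f(u_i)=f(v_i)=w_i$ for all $i$, and $f(y)=\infty$ for all $y\ge z$;*
2. *$y\approx y'$ implies $f(y)=f(y')$.*

*Proof.* Choose $q_y\in G$ for $y\in Y$, and $g_1,\dots,g_L\in G$, such that
$$\operatorname{mark}(y,0)\,q_y=\operatorname{mark}(y,y),\qquad
\operatorname{mark}(*,r_{i-1})\,g_i=\operatorname{mark}(*,r_i). \tag{5.3}$$

Fix a site $\ell=(a,b)$ and let $y=r_b-r_a$. The elements $p_i=((5,0,\sigma(\ell)),r_i)$ belong to $A$. Multiply the first equation of (5.3) by $\operatorname{place}(y,\ell)$ and the second by $\operatorname{place}(*,\ell)$. We obtain $p_aq_y=p_b$ and $p_{i-1}g_i=p_i$, so
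$$p_aq_y=p_ag_{a+1}\cdots g_b .$$
Since $p_a\sqsubseteq w_0$, the element $w_0$ is a multiple of $p_a$ in $G$. Therefore
$$w_0q_y=w_0g_{a+1}\cdots g_b. \tag{5.4}$$

For the site $(i-1,i)$ this says that $w_0g_i=w_0q_x$, where $x=r_i-r_{i-1}\in X$. Replacing the factors $g_i$ in (5.4) one at a time gives $w_0q_y=f(y)$ for all $y\in Y$.

Now let $y\in Y_0$ and multiply the first equation of (5.3) by $\operatorname{place}(y,\top)$. The left side becomes $w_0q_y$. The right side becomes $w_i$ if $y$ is $u_i$ or $v_i$, and $\infty$ if $y=z$. Both assertions now follow from $f(0)=w_0$ and $f(y+y')=f(y)q^{y'}$. ∎

### 5.3 Existence of a Division Extension

The next theorem shows that the relations of Lemma 4 are the only obstacle to division.

**Theorem 3** *If the chain presentation is inconsistent, then $A$ has no division extension. If it is consistent, then $A$ is a subsemiring of a c-semiring which is a division extension of $A$.*

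*Proof.* If $u_n\approx y\ge z$, then in a division extension Lemma 4 would give $w_n=f(u_n)=f(y)=\infty$. This is false in $A$.

Assume now consistency. The set
$$I=\{(\gamma,y):\gamma>h\}\cup\{(h,y):y\in\mathbb N^X\text{ covers }z\}$$
is an ideal of $K$. Define $p\sim p'$ on $K$ if one of the following holds:

- $p=p'$;
- $p$ and $p'$ both lie in $I$;
- $p=(h,y)$ and $p'=(h,y')$, with $y,y'\in\mathbb N^X$ and $y\approx y'$.

This is an equivalence relation, because covering $z$ is invariant under $\approx$. It is also a congruence. Only the third case needs checking. There, adding an element of positive cost sends both sides into $I$, and adding $(0,y'')$ with $y''\ge0$ preserves $\approx$. Let $M=K/{\sim}$, written multiplicatively. Its class $I$ is absorbing.

Define $\theta:A\to M$ by sending $\infty$ to $I$ and every other element to its class. This mapping preserves products. For two atoms this follows from the definition of $\times$ and (5.1), since $(h,v_i)\sim(h,u_i)$ and $(h,z)\in I$. For any other two elements different from $\varepsilon$ and $\infty$, the sum has rank at least $6$ and lies in $I$. The cases involving $\varepsilon$ or $\infty$ are immediate.

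We claim that, for $p,p'\in A$,
$$\theta(p)\text{ divides }\theta(p')\text{ in }M\iff p\sqsubseteq p'. \tag{5.5}$$
If $p\sqsubseteq p'$, then $p'=\infty$ or $p'-p\in K$, and divisibility follows.

For the converse, by Lemma 2 we need only exclude that $p'\sqsubset p$ while $\theta(p)$ divides $\theta(p')$. No $u_i$ covers $z$, since $u_i\le u_n$. Hence $\theta(p')\ne I$. So $p\neq\infty$, and $p+k\sim p'$ for some $k\in K$, where both sides lie outside $I$ and have the same cost. The cost of $p$ is at least that of $p'$. It follows that these two costs are equal, and that $k=(0,y)$ with $y\ge0$.

If the common cost is less than $h$, then $p+k=p'$, contradicting $p'\sqsubset p$. If it is $h$, then $p'=w_i$ and $p=w_j$ with $i<j$, and $u_j+y\approx u_i$. This is impossible, because the entries at $e$ differ. So (5.5) holds.

Finally, the non-empty ideals of $M$ form a c-semiring under union and elementwise product, with unit $M$ and zero $\{I\}$. The mapping $p\mapsto\theta(p)M$ preserves products, unit and zero. By (5.5) it is injective, and it sends the $\sqsubseteq$-smaller of two elements to the union of their ideals. So it is an embedding of semirings. If $p'\preceq p$, then $\theta(p')=\theta(p)q$ for some $q\in M$, and the ideal $qM$ is the required quotient. ∎

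In the consistent case, therefore, the conditionals lie in a valuation algebra induced by a c-semiring, so they can be projected freely. They can also be normalized, by choosing the quotient $1$ whenever dividend and divisor agree. Each value of $\phi^{\downarrow t}$ equals one of its summands, so $(\phi_{|t})^{\downarrow t}$ is then the neutral valuation.

## 6 Lower and Upper Bounds

### 6.1 Deciding the Existence of Conditionals

To a finite semiring $A$ we associate a *universal presentation*. It has a generator $x_a$ for each $a\in A$ and a generator $x_{a,b}$ for each pair $a\preceq b$. Its pairs are
$$(x_a+x_b,\;x_{a\times b})\quad\text{for all }a,b,\qquad (x_b+x_{a,b},\;x_a)\quad\text{for }a\preceq b .$$

**Lemma 5** *$A$ has a division extension if, and only if, the generators $x_a$ are pairwise incongruent.*

*Proof.* If they are, the presented monoid is a division extension. Conversely, given a division extension, send $x_a$ to $a$ and $x_{a,b}$ to a quotient of $a$ by $b$. The resulting homomorphism respects all pairs and separates the $x_a$. ∎

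**Theorem 4** *Deciding whether a finite semiring, given by its tables, admits conditionals is EXPSPACE-complete under polynomial-time many-one reductions.*

*Hardness holds for conditionally cancellative t-norm semirings in which any product of three elements other than $1$ is $0$. It holds even under the promise that the semiring either has no division extension or is a subsemiring of a c-semiring which is one.*

*Proof.* By Proposition 2 and Lemma 5, it suffices to solve at most $|A|^2$ word problems in a presentation of polynomial size. Theorem 1(1) gives membership in EXPSPACE.

For hardness, take an instance of the problem in Theorem 1(2). The case $\zeta=0$ is trivial and may be excluded. Theorem 2 and Lemma 3 produce in polynomial time a semiring of the stated kind. By Theorem 3 it satisfies the promise, and it admits conditionals exactly when $\xi$ does not cover $\zeta$. Since EXPSPACE is closed under complement, the result follows. ∎

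**Corollary 1** *Let $\mathcal C$ be a property of finite semirings which is decidable in polynomial space. There are infinitely many non-isomorphic finite conditionally cancellative t-norm semirings on which $\mathcal C$ differs from the property of admitting conditionals. In particular, this holds when $\mathcal C$ is defined by a sentence of first- or second-order logic.*

*Proof.* Suppose there were only finitely many exceptions. Listing them would put the restricted problem of Theorem 4 in PSPACE. Then PSPACE would equal EXPSPACE, contradicting the space hierarchy theorem. A fixed second-order sentence can be evaluated on a finite structure in polynomial space, by running through the values of its quantified variables. ∎

So every sufficient condition of this kind misses infinitely many t-norms which admit conditionals. Every necessary condition of this kind, for instance any finite list of obstructions like that of Example 3, accepts infinitely many which do not.

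### 6.2 The Size of a Division Extension

A finite separative semiring needs no new values, since $ba=a$ for $a\preceq b$ in a lattice. In general at most $|A|^2$ quotients have to be adjoined, but their products can be far more numerous.

**Theorem 5** *There is a constant $c$ with the following property. For every $k\ge2$ there is a conditionally cancellative t-norm semiring with at most $k^c$ elements which admits conditionals, and all of whose division extensions have more than $2^{2^k}$ elements.*

*Proof.* Take the presentation, $\xi$ and $x$ from Theorem 1(3). Put $\zeta=\xi+x$ and $F=2^{2^k}$. Apply the constructions of Theorem 2 and Section 5. The resulting semiring has size polynomial in $k$. It admits conditionals, because $\xi$ does not cover $\zeta$.

Let $G$ be any division extension. Take $f$ from Lemma 4 and put $g=(q_{x^{(0)}})^N$. Since $\xi$ covers $Fx$, (4.1) shows that $u_n$ covers $FNx^{(0)}$. Hence $w_n=f(u_n)=bg^F$ for some $b\in G$. On the other hand,
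$$u_n+Nx^{(0)}=B+N\zeta^{(0)}\ge z,$$
so $bg^{F+1}=w_ng=\infty$.

If $bg^i=bg^j$ with $0\le i<j\le F$, then $w_n=bg^F=bg^{F+j-i}=\infty$, which is false. So the elements $b,bg,\dots,bg^F$ are distinct. ∎

Finitely generated commutative monoids are residually finite (Malcev, 1958). Thus a finite semiring with a division extension also has a finite one. The following quantitative form shows that two exponentials are enough.

**Theorem 6** *A finite semiring with $n\ge2$ elements which admits conditionals has a division extension with at most $2^{2^{n^{O(1)}}}$ elements.*

*Proof.* Let $\equiv$ be the congruence of the universal presentation, which has $d\le n+n^2$ generators. We write $a$ for the vector $x_a$. By Lemma 5 these vectors are pairwise incongruent. Let $E\ge1$ be a common bound from Theorem 1(4) for all $a\in A$. Let $L_a$ be the group generated by $P_a$, and let $S_a$ be the union of the supports of the vectors in $P_a$.

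*Choice of a modulus.* Among the generators of $P_a$ with entries at most $E$, choose a maximal linearly independent set, and make it the columns of a matrix $W_a$. Let $\Delta_a$ be the absolute value of a non-zero maximal minor of $W_a$, or $1$ if there are no columns. Put
$$H=d!\,E^d,\qquad Q=(H+1)\prod_{a\in A}\Delta_a\le(H+1)^{n+1}.$$
We claim that for $w,g\in\mathbb Z^d$, with all entries of $w$ at most $E$ in absolute value,
$$w+Qg\in L_a\quad\text{implies}\quad w\in L_a. \tag{6.1}$$

Let $W_a$ have $r$ columns. All minors of order $r+1$ of the matrix $(W_a,\,w+Qg)$ vanish. So those of $(W_a,\,w)$ are multiples of $Q$. Their absolute values are at most $H<Q$, so they vanish too. Hence $w$, and therefore $g$, lies in the rational column span of $W_a$. (If $r=d$ this is automatic.) By Cramer's rule $\Delta_ag\in L_a$. So $Qg\in L_a$, which proves (6.1).

*A finite quotient.* Add the pair $\big((E+1)x,\,(E+1+Q)x\big)$ for every generator $x$, and let $\equiv'$ be the resulting congruence. It has at most $(E+1+Q)^d\le2^{2^{n^{O(1)}}}$ classes. It remains to show that it separates the elements of $A$.

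For $a\in A$ define
$$C_a=\{y\in\mathbb N^d:\ y+Qg\equiv a\text{ for some }g\in\mathbb N^d\text{ with support in }S_a\}.$$
This set contains $a$ and is closed under $\equiv$. We check that it is closed under the new steps. Suppose that $y\in C_a$, with witness $g$, and that the new pair for $x$ can be applied to $y$. Then $y(x)>E$, so $x\in S_a$ by Theorem 1(4). If the step leads to $y-Qx$, then $g+x$ is a witness. If it leads to $y+Qx$, then $g+p-x$ is a witness, for any $p\in P_a$ with $p(x)\ge1$. So $C_a$ is closed under $\equiv'$.

Now suppose that $a\equiv'b$, with $a,b\in A$. Then $b\in C_a$. By Theorem 1(4) we can write $b+Qg=\beta+p$, where $p\in P_a$, $\beta\equiv a$, and $\beta$ has entries at most $E$. By (6.1), $b-\beta=p'-p''$ with $p',p''\in P_a$. Hence
$$b+p''=\beta+p'\equiv a .$$
Exchanging $a$ and $b$ in this argument gives $a+y\equiv b$ for some $y\in\mathbb N^d$. Therefore
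$$a\equiv b+p''\equiv a+p''+y\equiv a+y\equiv b ,$$
and so $a=b$. ∎

## 7 Conclusion

Separativity gives a simple guarantee that conditionals can be adjoined to a semiring-induced valuation algebra. Bounded costs and the drastic product show that the guarantee can be extended. But no extension of it which is testable in polynomial space is exact, even for t-norms on finite chains. The exact question is as hard as the word problem for commutative semigroups, and the smallest semigroup holding the conditionals can be doubly exponentially large.

These bounds concern the choice of a calculus and the semigroup in which its conditionals are multiplied. They are not bounds on the cost of propagation over a fixed semiring, and HUGIN propagation is available on all our hard instances. We have not determined the best polynomial exponent in Theorems 5 and 6.

## References

Bistarelli, S., & Gadducci, F. 2006. Enhancing constraints manipulation in semiring-based formalisms. *Proc. ECAI 2006*, 63–67.

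Bistarelli, S., Montanari, U., & Rossi, F. 1997. Semiring-based constraint satisfaction and optimization. *J. ACM*, 44, 201–236.

Cooper, M., & Schiex, T. 2004. Arc consistency for soft constraints. *Artificial Intelligence*, 154, 199–227.

Erdős, P., & Turán, P. 1941. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, 16, 212–215.

Evans, T. 1953. Embeddability and the word problem. *J. London Math. Soc.*, 28, 76–80.

Hall, T. E., Kublanovskii, S. I., Margolis, S., Sapir, M. V., & Trotter, P. G. 1997. Algorithmic problems for finite groups and finite 0-simple semigroups. *J. Pure Appl. Algebra*, 119, 75–96.

Jensen, F. V., Lauritzen, S. L., & Olesen, K. G. 1990. Bayesian updating in causal probabilistic networks by local computations. *Computational Statistics Quarterly*, 4, 269–282.

Kohlas, J. 2003. *Information Algebras: Generic Structures for Inference.* Springer.

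Kohlas, J. 2016. Inverses, conditionals and compositional operators in separative valuation algebras. arXiv:1612.02587.

Kohlas, J., & Wilson, N. 2008. Semiring induced valuation algebras: Exact and approximate local computation algorithms. *Artificial Intelligence*, 172, 1360–1399.

Koppenhagen, U., & Mayr, E. W. 2000. Optimal algorithms for the coverability, the subword, the containment, and the equivalence problems for commutative semigroups. *Information and Computation*, 158, 98–124.

Kublanovsky, S., & Sapir, M. 1998. Potential divisibility in finite semigroups is undecidable. *Internat. J. Algebra Comput.*, 8, 671–679.

Lauritzen, S. L., & Jensen, F. V. 1997. Local computation with valuations from a commutative semigroup. *Ann. Math. Artif. Intell.*, 21, 51–69.

Lauritzen, S. L., & Spiegelhalter, D. J. 1988. Local computations with probabilities on graphical structures and their application to expert systems. *J. Royal Statist. Soc. B*, 50, 157–224.

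Malcev, A. 1937. On the immersion of an algebraic ring into a field. *Math. Ann.*, 113, 686–691.

Malcev, A. 1958. On homomorphisms onto finite groups. *Uch. Zap. Ivanov. Gos. Ped. Inst.*, 18, 49–60.

Mayr, E. W., & Meyer, A. R. 1982. The complexity of the word problems for commutative semigroups and polynomial ideals. *Advances in Mathematics*, 46, 305–329.

Shenoy, P. P., & Shafer, G. 1990. Axioms for probability and belief-function propagation. *Uncertainty in Artificial Intelligence*, 4, 169–198.

Šutov, È. G. 1964. Potential divisibility in commutative semigroups and rings. *Izv. Vyssh. Uchebn. Zaved. Mat.*, no. 4, 162–168.

Vaccarino, F. 2026. Statistical models over monads and semirings. arXiv:2612.13292.
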